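\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{asmp}{Assumption}
\newtheorem{coro}{Corollary}
\newtheorem{rmk}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\MC}{MC}
\DeclareMathOperator{\ED}{ED}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}

\title{Approximation Limits for Inverse Optimal Transport with Symmetric Costs and Power-Type Bregman Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This work studies the problem of fitting a cost matrix to an observed $n\times n$ transport plan in Bregman divergence. Bao, Li and Yang reduced this bilevel problem to a convex program when the derivative of the regularizer $\phi$ diverges at zero. We ask how much of their reduction survives when $\phi''(x)\asymp x^{p-2}$ for a rational $p>1$ and the cost is symmetric and nonnegative with zero diagonal. For the quadratic regularizer we determine the exponent exactly: the natural extension of their convex program approximates the best fit within a factor $O(n^3)$, and approximation within $n^{3-\varepsilon}$ is NP-hard. For $p>2$, approximation within $2^{n^a}$ is NP-hard for every fixed $a$. For $1<p<2$, the convex program has worst-case ratio of order $n^{2p-1}$, while we prove NP-hardness within $n^{5p/2-2-\varepsilon}$, so a gap remains in that range. The hardness results also hold for metric costs, for squared Euclidean costs, and for strictly positive observations.
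\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two probability distributions through the cheapest way of moving one onto the other. For probability vectors $\mu,\nu\in\mathbb{R}^n$, let $\U(\mu,\nu)$ be the set of nonnegative matrices with row sums $\mu$ and column sums $\nu$. A strictly convex function $\phi$ and a parameter $\gamma>0$ determine the forward map of \emph{regularized} OT,
\[
\F(C):=\argmin_{X\in\U(\mu,\nu)}\ \langle C,X\rangle+\gamma\,\phi(X),\qquad \phi(X):=\sum_{i,j}\phi(X_{ij}).
\]
The entropy produces dense plans. The quadratic function $x^2/2$ and the other powers $x^p$ with $p>1$ are the usual choices when the model should be able to predict zeros \cite{blondel2018,dessein2018,lorenz2021}.

\emph{Inverse optimal transport} (IOT) \cite{stuart2020,li2019} starts from an observed plan $\hat X\in\U(\mu,\nu)$ and looks for a cost in a prescribed class $\mathcal{C}$ that explains it. Data are rarely explained exactly, so one solves the bilevel problem
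\begin{equation}\label{eq:bilevel}
J^*_{\mathcal{C}}:=\inf_{C\in\mathcal{C}}J(C),\qquad J(C):=B_\phi\big(\hat X\,\|\,\F(C)\big),
\end{equation}
where $B_\phi$ is the Bregman divergence of $\phi$. For the quadratic regularizer this is the least-squares fit $J(C)=\frac12\|\hat X-\F(C)\|_F^2$.

For the entropy, \eqref{eq:bilevel} is equivalent to a single-level convex program \cite{dupuy2019,ma2020}, and this remains true for several observed plans \cite{bao2026}. Bao, Li and Yang \cite[Proposition~6]{bao2025} proved the equivalence for Legendre-type regularizers with $\phi'_0:=\lim_{x\to0^+}\phi'(x)=-\infty$. Their main cost class is the set $S_h$ of symmetric nonnegative matrices with zero diagonal, and they point out that their argument excludes the quadratic regularizer. A convex program can still be written down in that case, namely the minimization of a Fenchel--Young loss \cite{blondel2020}. Statistical guarantees for such losses are given in \cite{andrade2025} for inverse problems over measures and in \cite{li2025} for inverse optimization.

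On the side of lower bounds, Aswani, Shen and Siddiq \cite{aswani2018} proved that inverse optimization with noisy data is NP-hard in general. Their forward problem is designed for the reduction, and their inapproximability statement uses a discrete parameter set. The quadratic case of \eqref{eq:bilevel} also resembles least-squares regression with one ReLU unit. That problem is NP-hard to approximate within almost-polynomial factors \cite{goel2021} and admits a ratio linear in the number of samples \cite{dey2020}. Under distributional assumptions, a convex surrogate achieves a constant ratio \cite{diakonikolas2020}. These results do not transfer to \eqref{eq:bilevel}: here the design is fixed by $n$, and the prediction must reproduce both marginals exactly.

Two questions are thus left open when $\phi'_0$ is finite. Could a different reformulation make \eqref{eq:bilevel} tractable on $S_h$? If not, how good is the convex program, and can an efficient method do better? We know of no earlier hardness result or approximation ratio for this problem. We treat regularizers \emph{of order $p$}, meaning that $\phi''(x)\asymp x^{p-2}$ on $(0,1]$ for a rational $p>1$. Our contributions, summarized in Table~\ref{tab:summary}, are the following.

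\begin{itemize}
\item[1.] \textbf{A Guarantee for the Single-Level Program.} For $1<p\le2$, every minimizer of the convex program over $S_h$ solves \eqref{eq:bilevel} within a factor $O(n^{2p-1})$ (Theorem~\ref{thm:upper}). No assumption is made on $\hat X$.

\item[2.] \textbf{Hardness of Approximation.} Estimating $J^*_{S_h}$ is NP-hard within $n^{5p/2-2-\varepsilon}$ for $1<p\le2$, and within $2^{n^a}$ for $p>2$ and any fixed $a$ (Theorem~\ref{thm:hard}). The same holds for the metric and Euclidean cost classes of \cite{bao2025}.

\item[3.] \textbf{The Exact Exponent for Quadratic Regularization.} At $p=2$ both exponents equal $3$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method improves on the worst-case ratio of the convex program over $S_h$ by a factor $n^\varepsilon$ (Corollary~\ref{cor:quad}).

\item[4.] \textbf{Unconditional Examples.} Explicit observations attain the ratio $n^{2p-1}$ up to a constant for $1<p\le2$. For $p>2$, the ratio of the convex program is unbounded in a fixed dimension (Proposition~\ref{prop:tight}).
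\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Regularizer & Worst-case ratio of the convex program & NP-hard within\\
\hline
$\phi'_0=-\infty$, setting of \cite{bao2025} & $1$ & --\\
order $1<p<2$ & $\Theta(n^{2p-1})$ & $n^{5p/2-2-\varepsilon}$\\
order $p=2$ & $\Theta(n^{3})$ & $n^{3-\varepsilon}$\\
order $p>2$ & unbounded for a fixed $n$ & $2^{n^a}$ for every $a$\\
\hline
\end{tabular}
\caption{Approximability of \eqref{eq:bilevel} over $S_h$. The lower bounds in $\Theta(\cdot)$ are proved for infinitely many $n$.}
\label{tab:summary}
\end{table}

Section~\ref{sec:notation} fixes the notation and the class of regularizers. Section~\ref{sec:range} describes the plans that symmetric costs can generate. The guarantee for the convex program is proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists what remains open.

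\section{Notations and Preliminaries}\label{sec:notation}

The observation $\hat X$ is a nonnegative $n\times n$ matrix of total mass one, and $\mu,\nu$ are its marginals. We write $(u\oplus v)_{ij}=u_i+v_j$ and $(x)_+=\max\{x,0\}$. Matrix inequalities and the norms $\|\cdot\|_p$ are entrywise. The \emph{net outflow} of a matrix is the vector
\[
\dv X:=X\one-X^\top\one .
\]
It does not depend on the diagonal, and $\|\dv X\|_1\le2\|X\|_1$.

Let $\mathcal{S}^n$ denote the symmetric matrices. Following \cite{bao2025}, $\MC\subset S_h$ consists of the costs that satisfy the triangle inequality, and $\ED\subset S_h$ consists of the matrices of squared Euclidean distances. By Schoenberg's theorem \cite{schoenberg1935}, a matrix $C\in S_h$ belongs to $\ED$ if and only if $x^\top Cx\le0$ whenever $\one^\top x=0$.

The Bregman divergence is $B_\phi(x\|y)=\phi(x)-\phi(y)-\phi'(y)(x-y)$. For matrices it is summed over the entries. The following assumption is in force throughout.

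\begin{asmp}\label{asmp:order}
The function $\phi$ is $C^1$ on $[0,1]$ and $C^2$ on $(0,1]$. There are a rational number $p>1$ and constants $c_1,c_2>0$ such that
\[
c_1x^{p-2}\le\phi''(x)\le c_2x^{p-2}\qquad\text{for }0<x\le1 .
\]
\end{asmp}

Examples are $|x|^p/p$ and the Tsallis or $\beta$-potentials of index $p>1$. The case $p=2$ contains every $\phi\in C^2[0,1]$ with $\phi''>0$. Adding an affine function to $\phi$ changes neither $\F$ nor $B_\phi$, so we normalize $\phi(0)=\phi'(0)=0$ and write $g:=\phi'$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $p,c_1,c_2$. The next lemma is proved in the Appendix.

\begin{lem}[Scalar Estimates]\label{lem:scalar}
For $x,y\in[0,1]$, not both zero,
\[
|g(x)-g(y)|\asymp|x-y|(x+y)^{p-2},\qquad
B_\phi(x\|y)\asymp(x-y)^2(x+y)^{p-2}\asymp(x^{p/2}-y^{p/2})^2 .
\]
Consequently, for matrices with entries in $[0,1]$:
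\begin{enumerate}
\item[(a)] $B_\phi(X\|Y)\asymp B_\phi(Y\|X)\asymp\langle g(X)-g(Y),X-Y\rangle$;
\item[(b)] $B_\phi(X\|Y)\lesssim B_\phi(X\|V)+B_\phi(V\|Y)$;
\item[(c)] if $p\le2$ and $p'=p/(p-1)$, then $\|g(X)-g(Y)\|_{p'}^{p'}\lesssim B_\phi(X\|Y)$.
\end{enumerate}
\end{lem}

\begin{rmk}[Total Mass]\label{rmk:scale}
Our examples are easier to describe with total mass $\omega\neq1$. Multiply all plans by $\omega$, replace $\phi$ by $\omega^p\phi(\cdot/\omega)$, and replace $\gamma$ by $\gamma\omega^{1-p}$. Then $\F(C)$ is multiplied by $\omega$ and every divergence by $\omega^p$. The new regularizer satisfies Assumption~\ref{asmp:order} on $[0,\omega]$ with the same $p,c_1,c_2$. Hence approximation ratios and hidden constants are unchanged.
\end{rmk}

\section{Bregman Regularized Optimal Transport with Symmetric Costs}\label{sec:range}

The forward problem has a differentiable convex objective and linear constraints. By the KKT conditions, a plan $X\in\U(\mu,\nu)$ equals $\F(C)$ if and only if there are $u,v\in\mathbb{R}^n$ such that
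\begin{equation}\label{eq:kkt}
Z:=\frac{u\oplus v-C}{\gamma}\quad\text{satisfies}\quad Z\le g(X),\ \text{with equality wherever }X_{ij}>0 .
\end{equation}
We call $d\in\mathbb{R}^n$ a \emph{height function} for a nonnegative matrix $X$ if
\begin{equation}\label{eq:height}
d_i-d_j\ge g(X_{ij})-g(X_{ji})\qquad\text{whenever }X_{ij}>0 .
\end{equation}
Since $g$ is strictly increasing, a height function has two properties:
\begin{itemize}
\item[(H1)] If $X_{ij}>X_{ji}$, then $d_i>d_j$. In words, net flow runs downhill.
\item[(H2)] If $X_{ij}>0$ and $X_{ji}>0$, then $d_i-d_j=g(X_{ij})-g(X_{ji})$.
\end{itemize}

\begin{prop}\label{prop:range}
Let $X\in\U(\mu,\nu)$. If $X\in\F(\mathcal{S}^n)$, then $X$ has a height function. Moreover, $X\in\F(S_h)$ if and only if it has a height function $d$ with
\begin{equation}\label{eq:diag}
2g(X_{ij})-d_i+d_j\le g(X_{ii})+g(X_{jj})\qquad\text{whenever }X_{ij}>0 .
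\end{equation}
In that case $X=\F(C)$ for $C_{ij}=\frac\gamma2\big(g(X_{ii})+g(X_{jj})-T_{ij}\big)$, where
\begin{equation}\label{eq:T}
T_{ij}:=\min\big\{2g(X_{ij})-d_i+d_j,\ \ 2g(X_{ji})-d_j+d_i,\ \ g(X_{ii})+g(X_{jj})\big\}.
\end{equation}
\end{prop}

\begin{proof}
Let $X=\F(C)$ with $C$ symmetric, and put $d=(u-v)/\gamma$. Then $d_i-d_j=Z_{ij}-Z_{ji}$, so \eqref{eq:kkt} gives \eqref{eq:height}. If $C\in S_h$ and $X_{ij}>0$, then also
\[
2g(X_{ij})-d_i+d_j=Z_{ij}+Z_{ji}\le Z_{ii}+Z_{jj}\le g(X_{ii})+g(X_{jj}).
\]

Conversely, assume \eqref{eq:height} and \eqref{eq:diag}. The stated matrix $C$ lies in $S_h$. With $u_i=\frac\gamma2(g(X_{ii})+d_i)$ and $v_i=\frac\gamma2(g(X_{ii})-d_i)$ we obtain $Z_{ij}=\frac12(T_{ij}+d_i-d_j)\le g(X_{ij})$. When $X_{ij}>0$, conditions \eqref{eq:height} and \eqref{eq:diag} say that the first term in \eqref{eq:T} is the smallest, so equality holds. This verifies \eqref{eq:kkt}.
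\end{proof}

Conditions \eqref{eq:height} and \eqref{eq:diag} are difference constraints on $d$. Whether $\hat X$ can be fitted \emph{exactly} in $S_h$ is therefore decided by a shortest-path computation.

\begin{rmk}
For positive plans, the derivation of (H2) also applies when $\phi'_0=-\infty$. For the entropy it gives the classical quasi-symmetry condition \cite{caussinus1965}. This condition should be added to the description of $\F(S_h)$ in \cite[Proposition~3]{bao2025}. Indeed, the $3\times3$ circulant matrix with first row $(3,2,1)/18$ satisfies the inequalities listed there, but it would require $d_1>d_2>d_3>d_1$. The convex reformulation in \cite{bao2025} is not affected.
\end{rmk}

\section{Approximation Guarantee of the Single-Level Formulation}\label{sec:upper}

We first write down the convex program for finite $\phi'_0$ and identify the plan that it predicts. We then compare this plan with the best possible one.

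\subsection{Single-Level Formulation and Its Dual}

Consider the convex problem
\begin{equation}\label{eq:single}
G^*:=\inf_{C\in S_h}G(C),\qquad
G(C):=\max_{X\in\U(\mu,\nu)}\Big\{\tfrac1\gamma\langle C,\hat X-X\rangle+\phi(\hat X)-\phi(X)\Big\}.
\end{equation}
The function $G$ is the Fenchel--Young loss of the forward problem \cite{blondel2020}. Dualizing the marginal constraints gives
\[
G(C)=\phi(\hat X)+\min_{u,v}\ \psi\Big(\frac{u\oplus v-C}{\gamma}\Big)-\Big\langle\frac{u\oplus v-C}{\gamma},\hat X\Big\rangle,\qquad
\psi(z):=\max_{0\le x\le1}\{zx-\phi(x)\}.
\]
Thus \eqref{eq:single} is the program of \cite[Proposition~6]{bao2025}, with the conjugate taken over the admissible values of an entry. By \eqref{eq:kkt}, we have $G(C)=J(C)+\langle(-Z)_+,\hat X\rangle$. The two objectives can therefore differ when the model predicts a zero where mass was observed.

For a nonnegative matrix $Y$ of total mass at most one, define
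\begin{align*}
\K(Y)&:=\big\{X\ge0:\ X\one=Y\one,\ X^\top\one=Y^\top\one,\ X_{ij}+X_{ji}\le Y_{ij}+Y_{ji}\ \text{for }i\ne j\big\},\\
P(Y)&:=\argmin_{X\in\K(Y)}\phi(X).
\end{align*}
The polytope $\K(Y)$ contains $Y$, and the minimizer is unique. We will use the inequalities
\begin{equation}\label{eq:vi}
\langle g(P(Y)),X-P(Y)\rangle\ge0,\qquad\langle C,Y-X\rangle\ge0\qquad\text{for }X\in\K(Y),\ C\in S_h .
\end{equation}
The following statement is an instance of the usual duality between loss minimization and maximum entropy.

\begin{prop}\label{prop:dual}
The infimum in \eqref{eq:single} is attained, and every $C\in S_h$ satisfies
\[
B_\phi\big(P(\hat X)\,\|\,\F(C)\big)\le G(C)-G^* .
\]
In particular, $\F(C)=P(\hat X)$ for every minimizer $C$.
\end{prop}

\begin{proof}
Write $P=P(\hat X)$. The Lagrange multipliers of the pair constraints in $\K(\hat X)$, multiplied by $\gamma$, form a matrix $C^\circ\in S_h$. It satisfies $P=\F(C^\circ)$ and, by complementary slackness, $\langle C^\circ,\hat X-P\rangle=0$. Hence $G(C^\circ)=\phi(\hat X)-\phi(P)$.

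Now let $C\in S_h$ and $X=\F(C)$. By \eqref{eq:vi} and the optimality of $X$,
\[
\tfrac1\gamma\langle C,\hat X-X\rangle\ge\tfrac1\gamma\langle C,P-X\rangle\ge-\langle g(X),P-X\rangle .
\]
Adding $\phi(\hat X)-\phi(X)$ yields $G(C)\ge G(C^\circ)+B_\phi(P\|X)$.
\end{proof}

\subsection{Analysis of the Approximation Ratio}

The main result of this section also covers inexact solutions of \eqref{eq:single}.

\begin{thm}\label{thm:upper}
Suppose Assumption~\ref{asmp:order} holds with $1<p\le2$. For every observation $\hat X$, every $\gamma>0$ and every $C\in S_h$,
\[
J(C)\lesssim n^{2p-1}J^*_{S_h}+\big(G(C)-G^*\big).
\]
\end{thm}

In the proof we delete the observed entries that a competing cost predicts to be zero. On the remaining data, the convex program does at least as well as the competitor. The main work is to bound how far $P$ moves when the deleted mass is restored. We use an exchange argument in the spirit of the sensitivity analysis of convex network flows \cite{granot1985}. It needs some care because $\K(Y)$ couples the entries $(i,j)$ and $(j,i)$.

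\begin{lem}[Stability under Deletion of Mass]\label{lem:stab}
Let $1<p\le2$, let $0\le Y'\le Y$ with $\|Y\|_1\le1$, and put $\kappa=\|Y-Y'\|_1$. Then
\[
B_\phi\big(P(Y)\,\|\,P(Y')\big)\lesssim n\kappa^p .
\]
\end{lem}

\begin{proof}
Write $X=P(Y)$ and $X'=P(Y')$. We construct a matrix $R$ such that
\begin{equation}\label{eq:exchange}
X'+R\in\K(Y),\qquad X-R\in\K(Y'),\qquad\sum_j|R_{ij}|\le11\kappa\ \text{ for every }i .
\end{equation}
Steps 1--3 concern only off-diagonal entries. We call $V_{ij}+V_{ji}$ a \emph{pair sum} of a matrix $V$. Let $s_{ij}\ge s'_{ij}$ be the pair sums of $Y$ and $Y'$.

\emph{Step 1: Shrinking.} Put $X''_{ij}=X_{ij}s'_{ij}/s_{ij}$, with $X''_{ij}=0$ if $s_{ij}=0$. Then $0\le X''\le X$. The pair sums of $X''$ are at most $s'_{ij}$, and those of $X-X''$ are at most $s_{ij}-s'_{ij}$. In particular, $\sum_{i\ne j}(X-X'')_{ij}\le\kappa$. The difference $\Delta:=X''-X'$ satisfies
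\[
\dv\Delta=\dv(Y-Y')-\dv(X-X''),\qquad\text{so}\qquad\|\dv\Delta\|_1\le4\kappa .
\]

\emph{Step 2: Removing cycles.} Let $A=\Delta-\Delta^\top$, and regard each positive entry $A_{ij}$ as a flow from $i$ to $j$. The net outflow of this flow is $\dv\Delta$. By flow decomposition \cite[Theorem~3.5]{ahuja1993}, it is a sum of flows on directed cycles and on simple directed paths, where the paths have total value $\frac12\|\dv\Delta\|_1\le2\kappa$. Let $\theta_{ij}=\theta_{ji}\in[0,1]$ be the fraction of $|A_{ij}|$ carried by the paths, taken to be zero if $A_{ij}=0$. Cycles have no net outflow, and a simple path has at most two edges at each vertex. Therefore
\begin{equation}\label{eq:paths}
\sum_j\theta_{ij}A_{ij}=(\dv\Delta)_i,\qquad\sum_j\theta_{ij}|A_{ij}|\le4\kappa .
\end{equation}

\emph{Step 3: Lifting to entries.} Define $W$ on each pair $\{i,j\}$ as follows.
\begin{itemize}
\item If $\Delta_{ij}\Delta_{ji}\le0$, put $(W_{ij},W_{ji})=\theta_{ij}(\Delta_{ij},\Delta_{ji})$. On this pair, $X'+W$ and $X''-W$ are convex combinations of $X'$ and $X''$.
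\item If $\Delta_{ij}\Delta_{ji}>0$, label the pair so that $|\Delta_{ij}|\ge|\Delta_{ji}|$, and put $(W_{ij},W_{ji})=(\theta_{ij}A_{ij},0)$. Then $W_{ij}$ lies between $0$ and $\Delta_{ij}$. On this pair one of $X',X''$ dominates the other in both entries, and $X'+W$ and $X''-W$ lie between them.
\end{itemize}
In both cases $X'+W$ and $X''-W$ are nonnegative and have pair sums at most $s'_{ij}$. Also $W_{ij}-W_{ji}=\theta_{ij}A_{ij}$ and $|W_{ij}|+|W_{ji}|=\theta_{ij}|A_{ij}|$.

Set $R=W+(X-X'')$. Then $X'+R$ is nonnegative with pair sums at most $s_{ij}$, and $X-R=X''-W$ is nonnegative with pair sums at most $s'_{ij}$. By \eqref{eq:paths} and Step~1, we have $\dv R=\dv(Y-Y')$ and $\sum_{j\ne i}|R_{ij}|\le5\kappa$.

\emph{Step 4: The diagonal.} Choose $R_{ii}$ so that $R\one=(Y-Y')\one$. Then $|R_{ii}|\le6\kappa$. Since $\dv R=\dv(Y-Y')$, the column sums of $R$ and $Y-Y'$ agree as well. Thus $V=X'+R$ has the marginals of $Y$. Adding its $i$-th row sum and its $i$-th column sum gives
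\[
2V_{ii}=2Y_{ii}+\sum_{j\ne i}(s_{ij}-V_{ij}-V_{ji})\ge0 .
\]
The same argument applies to $X-R$ and $Y'$. This proves \eqref{eq:exchange}.

\emph{Step 5: Conclusion.} By \eqref{eq:vi}, we have $\langle g(X),X'+R-X\rangle\ge0$ and $\langle g(X'),X-R-X'\rangle\ge0$. We add these inequalities and apply H\"older's inequality and Lemma~\ref{lem:scalar}(a),(c):
\[
B_\phi(X\|X')\lesssim\langle g(X)-g(X'),X-X'\rangle\le\langle g(X)-g(X'),R\rangle\lesssim B_\phi(X\|X')^{1/p'}\|R\|_p .
\]
Hence $B_\phi(X\|X')\lesssim\|R\|_p^p\le n(11\kappa)^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix any $\bar C\in S_h$. Let $\bar X=\F(\bar C)$ and $\delta=J(\bar C)$, and let $\bar Z$ be as in \eqref{eq:kkt}. Let $Y'$ agree with $\hat X$ on the support of $\bar X$ and vanish elsewhere. Splitting the sum that defines $\delta$ accordingly gives
\begin{equation}\label{eq:split}
\delta=B_\phi(\hat X\|Y')+B_\phi(Y'\|\bar X).
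\end{equation}
Since $B_\phi(x\|0)\asymp x^p$, H\"older's inequality shows that
\[
\|\hat X-Y'\|_1^p\le n^{2p-2}\|\hat X-Y'\|_p^p\lesssim n^{2p-2}\delta .
\]
With $X'=P(Y')$, Lemma~\ref{lem:stab} now gives
\begin{equation}\label{eq:moved}
B_\phi\big(P(\hat X)\,\|\,X'\big)\lesssim n^{2p-1}\delta .
\end{equation}

Next we bound $B_\phi(Y'\|X')$. Convexity and \eqref{eq:kkt} give $\phi(X')\ge\phi(\bar X)+\langle\bar Z,X'-\bar X\rangle$. The matrices $X'$ and $Y'$ have the same marginals, so $\langle\bar Z,X'-Y'\rangle=\frac1\gamma\langle\bar C,Y'-X'\rangle\ge0$ by \eqref{eq:vi}. Finally, $Y'-\bar X$ vanishes wherever $\bar Z\ne g(\bar X)$. Together these facts give
\[
\phi(X')\ge\phi(\bar X)+\langle g(\bar X),Y'-\bar X\rangle .
\]
Applying the first inequality of \eqref{eq:vi} to $Y'\in\K(Y')$, we conclude that
\begin{equation}\label{eq:trimmed}
B_\phi(Y'\|X')\le\phi(Y')-\phi(X')\le B_\phi(Y'\|\bar X)\le\delta .
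\end{equation}

Apply Lemma~\ref{lem:scalar}(a),(b) along the chain $\hat X,\ Y',\ X',\ P(\hat X),\ \F(C)$. Its four links are bounded by \eqref{eq:split}, \eqref{eq:trimmed}, \eqref{eq:moved} and Proposition~\ref{prop:dual}. Hence $J(C)\lesssim n^{2p-1}\delta+G(C)-G^*$. It remains to take the infimum over $\bar C$.
\end{proof}

\section{Lower Bounds for Inverse Bregman-Regularized OT}\label{sec:lower}

The preceding proof loses a factor $n^{2p-2}$ by pooling up to $n^2$ small entries. It loses a further factor $n$ by sending the pooled mass along a long path. We now show that the convex program can suffer both losses at once, and that for $p=2$ it is NP-hard to avoid them.

We say that $J^*_{\mathcal{C}}$ is \emph{NP-hard to approximate within $\alpha(n)$} if, given a rational observation $\hat X$ and a rational $t>0$, it is NP-hard to distinguish $J^*_{\mathcal{C}}\le t$ from $J^*_{\mathcal{C}}>\alpha(n)t$.

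\begin{thm}\label{thm:hard}
Suppose Assumption~\ref{asmp:order} holds, and let $\gamma>0$. Let the cost class satisfy $\MC\cap\ED\subseteq\mathcal{C}\subseteq\mathcal{S}^n$ in every dimension $n$.
\begin{enumerate}
\item[(a)] If $1<p\le2$, then $J^*_{\mathcal{C}}$ is NP-hard to approximate within $n^{5p/2-2-\varepsilon}$ for every fixed $\varepsilon\in(0,\frac12)$.
\item[(b)] If $p>2$, then $J^*_{\mathcal{C}}$ is NP-hard to approximate within $2^{n^a}$ for every fixed $a\in\mathbb{N}$.
\end{enumerate}
\end{thm}

\subsection{Construction of the Observed Plan}\label{sec:construction}

We reduce from the following problem. The input consists of positive integers $a_1,\dots,a_r,m,b$, written in unary, with $\sum_\ell a_\ell=mb=:w$. A \emph{packing} is a partition of the items $1,\dots,r$ into $m$ groups, each of total size $b$. Deciding whether a packing exists is NP-complete, because the problem contains the strongly NP-complete problem \textsc{3-Partition} \cite{garey1979}. As in the classical reductions to scheduling \cite{garey1979}, items will become intervals that must fit into separated windows.

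The idea is as follows. By (H2), a path with large entries in both directions behaves like a rigid rod, whose heights can only be translated. On each item rod we place many unit entries pointing uphill, which (H1) forbids. Their net flow can be cancelled cheaply at the heights where a bin carries an equal flow downhill. At all other heights it must be absorbed by the few path entries, which is expensive.

Let $N\ge24w$ be an integer, also larger than a constant depending on $\phi$, and put
\[
L:=24wN,\qquad k:=N^2 .
\]
The index set $\{1,\dots,n\}$ is the vertex set of $r+1$ disjoint paths. The vertices of each path have \emph{positions} $0,1,2,\dots$ A \emph{port} is a designated set of $N$ consecutive vertices.
\begin{itemize}
\item The path of item $\ell$ has $a_\ell L$ vertices. The first $N$ form its \emph{lower port} and the last $N$ form its \emph{upper port}.
\item The \emph{frame} path consists of $m$ consecutive stretches. Each stretch contains, in this order, a lower port, a \emph{bin} of $bL$ vertices, an upper port, and $L$ further vertices.
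\end{itemize}
Thus $n=2wL+mL+2mN$. Since $m,r\le w$,
\begin{equation}\label{eq:sizes}
L\le N^2,\qquad L\le n\le4wL=96w^2N .
\end{equation}
Let $M\ge3k$ be an integer, and put
\[
H:=g(2M)-g(M)\asymp M^{p-1},\qquad D:=2Mn^{\rho}.
\]
Here we use the units of Remark~\ref{rmk:scale}, with $\omega$ the total mass of the matrix defined below. Since $g(x)\asymp x^{p-1}$ uniformly in $\omega$ and $N$ is large, we can fix an integer $\rho$, depending only on $\phi$, such that
\begin{equation}\label{eq:large}
g(1)\le H,\qquad g(D)\ge n(n+2)\,g(2M).
\end{equation}

A \emph{bundle} from one port to another consists of the $k$ entries $(i,j)$ with $i$ in the first port and $j$ in the second, each equal to $1$. The nonzero entries of $\hat X$ are the following.
\begin{itemize}
\item Every diagonal entry equals $D$.
\item If $j$ follows $i$ on a path, then $\hat X_{ij}=M$ and $\hat X_{ji}=2M$. These are the \emph{path entries}.
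\item Each item has a bundle from its lower port to its upper port.
\item Each bin has a bundle from its upper port to its lower port.
\end{itemize}
Changing a path entry costs
\begin{equation}\label{eq:entry}
B_\phi(x\|y)\gtrsim M^{p-2}\min\{(x-y)^2,M^2\}\qquad\text{for }x\in\{M,2M\},\ y\in[0,\omega].
\end{equation}
This follows from Lemma~\ref{lem:scalar}, because $x+y\asymp\max\{M,|x-y|\}$.

\subsection{Hardness of Approximation}

Theorem~\ref{thm:hard} rests on two lemmas, one for each answer to the packing problem.

\begin{lem}[A Packing Gives a Good Fit]\label{lem:yes}
If a packing exists, then some $C\in\MC\cap\ED$ satisfies $0<J(C)\lesssim wk$.
\end{lem}

\begin{proof}
For a frame vertex $i$, let $h_i$ be its position. On each item path, let $h_i$ be the position plus an integer offset. Choose the offsets so that the items of each group exactly tile the positions of one bin, using a different bin for each group. Then $0\le h_i<n$ for all $i$.

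Construct $X$ from $\hat X$ by removing all bundles and inserting the following ones for each bin:
\begin{itemize}
\item from the upper port of the bin to the upper port of its highest item;
\item from the lower port of each of its items to the upper port of the next item below, if there is one;
\item from the lower port of its lowest item to the lower port of the bin.
\end{itemize}
Every port sends and receives the same number of bundles as before, so $X$ has the marginals of $\hat X$. Exactly $2(m+r)k$ entries change, each between $0$ and $1$. Hence $0<B_\phi(\hat X\|X)\lesssim wk$.

Put $d=Hh$. Condition \eqref{eq:height} holds with equality on diagonal and path entries. A new bundle entry $(i,j)$ joins different paths and has $h_i-h_j\ge1$, so $d_i-d_j\ge H\ge g(1)$. Thus $d$ is a height function for $X$.

Let $\tau=(n+2)g(2M)$. For all $i\ne j$ we have $|2g(X_{ij})-d_i+d_j|\le\tau$, and $\tau\le g(D)/n$ by \eqref{eq:large}. So \eqref{eq:diag} holds, and Proposition~\ref{prop:range} gives $X=\F(C)$ with $C\in S_h$ and
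\[
|C_{ij}/\gamma-g(D)|\le\tau/2\qquad\text{for }i\ne j .
\]
The off-diagonal entries of $C/\gamma$ lie in $[\frac23g(D),\frac43g(D)]$, so $C\in\MC$. If $\one^\top x=0$, then $x^\top Cx/\gamma\le(-g(D)+n\tau/2)\|x\|_2^2\le0$, so $C\in\ED$.
\end{proof}

\begin{lem}[Without a Packing Every Fit Is Poor]\label{lem:no}
Suppose that no packing exists and that $M\ge k\sqrt n$. Let $X$ have entries in $[0,\omega]$, satisfy $\dv X=\dv\hat X$, and admit a height function. Then
\[
B_\phi(\hat X\|X)\gtrsim M^{p-2}k^2n/w^2 .
\]
\end{lem}

\begin{proof}
Let $E=X-\hat X$, and let $\sigma$ be the Euclidean norm of $E$ restricted to the path entries. We show that $\sigma\ge\theta kL/\sqrt n$ for a constant $\theta\in(0,\frac18]$ depending only on $p,c_1,c_2$. Since $kL/\sqrt n\le k\sqrt n\le M$, estimates \eqref{eq:entry} and \eqref{eq:sizes} then give
\[
B_\phi(\hat X\|X)\gtrsim M^{p-2}\min\{\sigma^2,M^2\}\gtrsim M^{p-2}k^2L^2/n\gtrsim M^{p-2}k^2n/w^2 .
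\]

Assume instead that $\sigma<\theta kL/\sqrt n$. For a path edge $f=\{i,j\}$, put $e_f=|E_{ij}|+|E_{ji}|$. Then
\begin{equation}\label{eq:errors}
e_f\le2\theta M,\qquad\sum_fe_f\le\sqrt{2n}\,\sigma\le2\theta kL .
\end{equation}

\emph{Step 1: The paths are almost rigid.} Let $d$ be a height function for $X$, and put $h=d/H$. All path entries of $X$ lie in $[M/2,3M]$. By (H2) and Lemma~\ref{lem:scalar}, there is a constant $K$, depending only on $p,c_1,c_2$, such that
\[
|h_j-h_i-1|\le Ke_f/M\qquad\text{whenever $j$ follows $i$ and }f=\{i,j\}.
\]
Choose $\theta$ with $2K\theta\le1$. Then $|h_j-h_i|\le2$ on every path edge. Moreover,
\[
\sum_fKe_f/M\le kL/M\le L/\sqrt n\le\sqrt L\le N .
\]
On each path, $h_i$ is therefore within $N$ of the position of $i$ plus the height of the first vertex.

Shift $h$ so that the first frame vertex has height $0$. Let $o_\ell$ be the height of the first vertex of item $\ell$, and let $z_q$ be the position of the first vertex of bin $q$. Define the intervals
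\[
I_\ell=[o_\ell,o_\ell+a_\ell L),\qquad V_q=[z_q,z_q+bL).
\]
The $V_q$ are separated by gaps of length at least $L$. The heights in each lower port are within $2N$ of the left endpoint of the corresponding interval. The heights in each upper port are within $2N$ of its right endpoint.

\emph{Step 2: The items overflow the bins.} Put $\Gamma=\sum_\ell\one_{I_\ell}-\sum_q\one_{V_q}$. We claim that
\begin{equation}\label{eq:overflow}
\int_{\mathbb{R}}(\Gamma(t))_+\,dt\ge L .
\end{equation}
If some $I_\ell$ meets no $V_q$, or meets two of them, then it contains an interval of length $L$ outside all the $V_q$, and \eqref{eq:overflow} follows. Otherwise, assign each item to the unique $V_q$ that it meets. This assignment is not a packing, so some bin $q$ receives items of total size at least $b+1$. The union of their intervals meets no other bin. The integral of $\Gamma$ over this union is thus at least $(b+1)L-bL=L$.

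\emph{Step 3: The path entries must absorb the overflow.} For $t\in\mathbb{R}$, let
\[
\chi_{ij}(t)=\one_{\{h_i>t\}}-\one_{\{h_j>t\}},\qquad
\Lambda(t)=-\sum_{(i,j)\text{ in a bundle of }\hat X}\chi_{ij}(t).
\]
Thus $\Lambda(t)$ is the net uphill flow of the observed bundles across the level $t$. By Step~1, the function $-\chi_{ij}$ is within $4N$ in $L^1(\mathbb{R})$ of $\one_{I_\ell}$ if $(i,j)$ is in the bundle of item $\ell$. It is within $4N$ of $-\one_{V_q}$ if $(i,j)$ is in the bundle of bin $q$. Hence $\int|\Lambda-k\Gamma|\le4Nk(m+r)\le kL/3$, and \eqref{eq:overflow} gives
\begin{equation}\label{eq:uphill}
\int_{\mathbb{R}}(\Lambda(t))_+\,dt\ge\tfrac23kL .
\end{equation}

On the other hand, $\dv E=0$ implies $\sum_{i,j}E_{ij}\chi_{ij}(t)=0$. By (H1), every pair satisfies $(X_{ij}-X_{ji})\chi_{ij}(t)\ge0$. The entries that are not path entries therefore contribute at least $\Lambda(t)$ to the vanishing sum. It follows that
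\[
\Lambda(t)\le\sum_{f=\{i,j\}}e_f\,|\chi_{ij}(t)| ,
\]
where the sum runs over the path edges. On these edges $\int|\chi_{ij}|=|h_i-h_j|\le2$. So \eqref{eq:errors} gives $\int(\Lambda)_+\le4\theta kL\le kL/2$, which contradicts \eqref{eq:uphill}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $M\ge k\sqrt n$. If a packing exists, then $J^*_{\mathcal{C}}\lesssim wk$ by Lemma~\ref{lem:yes}. If none exists, then Proposition~\ref{prop:range} and Lemma~\ref{lem:no} give $J^*_{\mathcal{C}}\gtrsim M^{p-2}k^2n/w^2$. Up to a constant, the two cases are separated by the factor
\begin{equation}\label{eq:gap}
M^{p-2}kn/w^3 .
\end{equation}
Below, $N_0\ge24$ is a sufficiently large integer constant, depending on $\phi$ and on $\varepsilon$ or $a$.

(a) Take $N=N_0w^{\lceil7/\varepsilon\rceil}$ and $M=k\lceil\sqrt n\rceil$. By \eqref{eq:sizes} we have $k\gtrsim n^2/w^4$. The factor \eqref{eq:gap} is then of order
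\[
k^{p-1}n^{p/2}/w^3\gtrsim n^{5p/2-2}/w^7\ge N_0^{\varepsilon}\,n^{5p/2-2-\varepsilon},
\]
where the last step uses $n\ge N$.

(b) Take $N=N_0w$ and $M=2^{n^{a+1}}\ge n^3\ge k\sqrt n$. Since $kn\ge w^3$, the factor \eqref{eq:gap} is at least $2^{(p-2)n^{a+1}}$. For large $N_0$, this exceeds any prescribed constant multiple of $2^{n^a}$.

In both cases, $n$ and the bit lengths of all entries are polynomial in $w$. The reduction outputs the normalized observation $\hat X/\omega$. As the threshold $t$ it outputs the bound of Lemma~\ref{lem:yes} times $\omega^{-p}$, rounded up to a power of two. This takes polynomial time because $p$ is a fixed rational number.
\end{proof}

\begin{rmk}[Strictly Positive Observations]
Theorem~\ref{thm:hard} does not depend on zeros in the data. Use the observation $\hat X_\eta=\hat X+\eta\one\one^\top$ with $\eta=n^{-2}D^{-\lceil p\rceil}$, and let $\omega$ be its total mass. Lemma~\ref{lem:scalar} gives $B_\phi(x\|y)\lesssim|x-y|(x+y)^{p-1}$, so $B_\phi(\hat X_\eta\|\hat X)\lesssim1$.

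If a packing exists, take $X$ from the proof of Lemma~\ref{lem:yes}. The matrix $X+n\eta I$ has the marginals of $\hat X_\eta$ and divergence $O(1)$ from $X$. It is generated by a cost in $\MC\cap\ED$, by the same proof with $D+n\eta$ in place of $D$. If no packing exists, Lemma~\ref{lem:no} still applies to every predicted plan, since $\dv\hat X_\eta=\dv\hat X$. By Lemma~\ref{lem:scalar}(a),(b), the two bounds change only by constant factors and additive constants, which a larger $N_0$ absorbs.
\end{rmk}

For the quadratic regularizer, the two theorems determine the best polynomial-time exponent.

\begin{coro}\label{cor:quad}
Let $\phi(x)=x^2/2$, and let $\hat X$ and $\gamma$ be rational. One can compute in polynomial time a cost $C\in S_h$ with
\[
\|\hat X-\F(C)\|_F^2\le O(n^3)\,\inf_{C'\in S_h}\|\hat X-\F(C')\|_F^2 .
\]
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm achieves this with $O(n^{3-\varepsilon})$ in place of $O(n^3)$, for any $\varepsilon>0$.
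\end{coro}

\begin{proof}
Convex quadratic programs with rational data can be solved exactly in polynomial time \cite{kozlov1980}. We can therefore compute $P(\hat X)$, and Proposition~\ref{prop:range} converts it into a cost $C\in S_h$ with $\F(C)=P(\hat X)$. The bound follows from Proposition~\ref{prop:dual} and Theorem~\ref{thm:upper}. For the same reason, $J(C)$ can be evaluated exactly for any rational $C$. A better algorithm would thus solve the gap problem of Theorem~\ref{thm:hard}(a), taken with a smaller $\varepsilon$.
\end{proof}

\subsection{Tightness for the Single-Level Formulation}

The smallest packing instance already shows that Theorem~\ref{thm:upper} is sharp, both in its exponent and in the restriction $p\le2$. No complexity assumption is needed.

\begin{prop}\label{prop:tight}
Suppose Assumption~\ref{asmp:order} holds. Let $n=74N$ with $N$ sufficiently large, and let $M\ge3N^2$ be an integer. There are an observation $\hat X$ and a cost $C\in\MC\cap\ED$ such that every minimizer $C^\circ$ of \eqref{eq:single} satisfies
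\[
J(C^\circ)\gtrsim n^3M^{p-2}J(C)>0 .
\]
For $M=3N^2$ the factor is of order $n^{2p-1}$. For $p>2$ it tends to infinity as $M\to\infty$ with $n$ fixed.
\end{prop}

\begin{proof}
Use the construction of Section~\ref{sec:construction} with $r=m=b=a_1=1$, so that $L=24N$ and $n=74N$. Lemma~\ref{lem:yes} provides $C$ with $0<J(C)\lesssim k$.

By Proposition~\ref{prop:dual}, the plan $X=\F(C^\circ)$ belongs to $\K(\hat X)$. Off the diagonal it is therefore supported on path edges and on pairs joined by a bundle of $\hat X$. On the latter pairs, $|X_{ij}-X_{ji}|\le1$.

Let $f=\{i,j\}$ be an edge of the item path, with $j$ following $i$. Let $U$ consist of $j$ and all later vertices of this path. Let $k_f\le k$ be the number of bundle pairs with exactly one end in $U$, and let $\zeta_f\in[-k_f,k_f]$ be the net flow of $X$ out of $U$ along these pairs. The total net flow out of $U$ is the same for $X$ and $\hat X$. Hence
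\[
X_{ji}-X_{ij}=M-k_f-\zeta_f\ge M-2k>0 .
\]
By Proposition~\ref{prop:range}, $X$ has a height function, and by (H1) it increases strictly along the item path. Applying (H1) to the bundle pairs then gives $\zeta_f\ge0$.

At least $L-2N$ edges lie between the two ports, and each has $k_f=k$. On these edges $X_{ji}-X_{ij}\le M-k$, whereas $\hat X_{ji}-\hat X_{ij}=M$. So one of the two entries has changed by at least $k/2$. By \eqref{eq:entry}, $J(C^\circ)\gtrsim Lk^2M^{p-2}$. The claim follows because $Lk\asymp n^3$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

Unless $\mathrm{P}=\mathrm{NP}$, the equivalence in \cite{bao2025} has no polynomial-time solvable counterpart for regularizers of order $p>1$, even for metric or squared Euclidean costs. Over $S_h$, the convex program retains a polynomial approximation ratio exactly when $p\le2$. For the quadratic regularizer its exponent $3$ is the best that a polynomial-time method can have, under the same complexity assumption.

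Several questions remain. First, for $1<p<2$ we have not determined the best exponent for polynomial-time methods. The example attaining $n^{2p-1}$ uses $M\asymp k$, while our reduction needs $M\ge k\sqrt n$ to keep the paths rigid. This accounts for the missing factor $n^{1-p/2}$. Second, Theorem~\ref{thm:upper} is specific to $S_h$, and we have no upper bound for $\MC$ or $\ED$. Finally, all our statements concern the worst case. It would be useful to identify noise models under which the convex program has a ratio independent of $n$.

\appendix
\section{Proof of Lemma~\ref{lem:scalar}}

\begin{proof}
We have $g(x)-g(y)=\int_y^x\phi''(t)\,dt$ and $B_\phi(x\|y)=\int_y^x(x-t)\phi''(t)\,dt$. Neither integrand changes sign. By Assumption~\ref{asmp:order}, it therefore suffices to prove the scalar estimates for $\phi''(t)=t^{p-2}$ on $(0,\infty)$. The two sides of each estimate are then homogeneous of the same degree, so we may assume $x+y=1$. On this compact segment each ratio is continuous and positive for $x\ne y$. By Taylor's formula it also has a finite positive limit at $x=y=\frac12$. Each ratio is thus bounded above and below.

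Part (a) follows directly. Part (b) follows from the comparison with $(x^{p/2}-y^{p/2})^2$ and the inequality $(s+t)^2\le2s^2+2t^2$. For part (c), we use $p'\ge2$, $|x-y|\le x+y$ and $p'(p-1)=p$ to obtain
\[
|g(x)-g(y)|^{p'}\lesssim(x-y)^2(x+y)^{p'-2+p'(p-2)}=(x-y)^2(x+y)^{p-2}\lesssim B_\phi(x\|y).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{ahuja1993} R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin. \emph{Network Flows: Theory, Algorithms, and Applications}. Prentice Hall, 1993.

\bibitem{andrade2025} F.~Andrade, G.~Peyr\'e, and C.~Poon. Learning from samples: Inverse problems over measures. arXiv:2505.07124, 2025.

\bibitem{aswani2018} A.~Aswani, Z.-J.~M. Shen, and A.~Siddiq. Inverse optimization with noisy data. \emph{Operations Research}, 66(3):870--892, 2018.

\bibitem{bao2026} C.~Bao, Z.~Li, and D.~Sun. Learning universal costs via multi-observation inverse optimal transport. arXiv:2609.37291, 2026.

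\bibitem{bao2025} C.~Bao, Z.~Li, and Y.~Yang. Well-posedness and efficient algorithms for inverse optimal transport with Bregman regularization. arXiv:2510.03803, 2025.

\bibitem{blondel2020} M.~Blondel, A.~F.~T. Martins, and V.~Niculae. Learning with Fenchel--Young losses. \emph{Journal of Machine Learning Research}, 21(35):1--69, 2020.

\bibitem{blondel2018} M.~Blondel, V.~Seguy, and A.~Rolet. Smooth and sparse optimal transport. In \emph{AISTATS}, 2018.

\bibitem{caussinus1965} H.~Caussinus. Contribution \`a l'analyse statistique des tableaux de corr\'elation. \emph{Annales de la Facult\'e des Sciences de Toulouse}, 29:77--183, 1965.

\bibitem{dessein2018} A.~Dessein, N.~Papadakis, and J.-L. Rouas. Regularized optimal transport and the rot mover's distance. \emph{Journal of Machine Learning Research}, 19(15):1--53, 2018.

\bibitem{dey2020} S.~S. Dey, G.~Wang, and Y.~Xie. An approximation algorithm for training one-node ReLU neural network. arXiv:1810.03592, 2018.

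\bibitem{diakonikolas2020} I.~Diakonikolas, S.~Goel, S.~Karmalkar, A.~R. Klivans, and M.~Soltanolkotabi. Approximation schemes for ReLU regression. In \emph{COLT}, 2020.

\bibitem{dupuy2019} A.~Dupuy, A.~Galichon, and Y.~Sun. Estimating matching affinity matrices under low-rank constraints. \emph{Information and Inference}, 8(4):677--689, 2019.

\bibitem{garey1979} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. W.~H. Freeman, 1979.

\bibitem{goel2021} S.~Goel, A.~Klivans, P.~Manurangsi, and D.~Reichman. Tight hardness results for training depth-2 ReLU networks. In \emph{ITCS}, 2021.

\bibitem{granot1985} F.~Granot and A.~F. Veinott, Jr. Substitutes, complements and ripples in network flows. \emph{Mathematics of Operations Research}, 10(3):471--497, 1985.

\bibitem{kozlov1980} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 20(5):223--228, 1980.

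\bibitem{li2019} R.~Li, X.~Ye, H.~Zhou, and H.~Zha. Learning to match via inverse optimal transport. \emph{Journal of Machine Learning Research}, 20(80):1--37, 2019.

\bibitem{li2025} Z.~Li, Y.~Wu, J.~Chen, and X.~Mao. A Fenchel--Young loss approach to data-driven inverse optimization. arXiv:2502.16120, 2025.

\bibitem{lorenz2021} D.~A. Lorenz, P.~Manns, and C.~Meyer. Quadratically regularized optimal transport. \emph{Applied Mathematics \& Optimization}, 83(3):1919--1949, 2021.

\bibitem{ma2020} S.~Ma, H.~Sun, X.~Ye, H.~Zha, and H.~Zhou. Learning cost functions for optimal transport. arXiv:2002.09650, 2020.

\bibitem{schoenberg1935} I.~J. Schoenberg. Remarks to Maurice Fr\'echet's article ``Sur la d\'efinition axiomatique d'une classe d'espace distanci\'es vectoriellement applicable sur l'espace de Hilbert''. \emph{Annals of Mathematics}, 36(3):724--732, 1935.

\bibitem{stuart2020} A.~M. Stuart and M.-T. Wolfram. Inverse optimal transport. \emph{SIAM Journal on Applied Mathematics}, 80(1):599--619, 2020.

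\end{thebibliography}

\end{document}
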